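# Stochastic Mirror Descent over All Shuffles of the Data: Reachable Minima, Their Shape, and the Role of the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On an overparameterized linear model, stochastic mirror descent (SMD) converges to the same interpolating solution however the data are shuffled. We ask what replaces this single point for a nonlinear model. We fix the data, the potential, the initialization and a constant step size, and vary only the permutation used in each epoch. Under a Lie bracket rank condition, for small step sizes and initializations near the manifold of global minima, the limits fill an *open subset* of that manifold. The set of limits lies between two sub-Riemannian balls of comparable radii, which determines its volume up to constant factors. A small step size is necessary: for a fixed kernel and step size, the set has measure zero once there are enough parameters. Exact control of a collection of test predictions nevertheless holds below a threshold that does not depend on the number of parameters. We verify the rank condition for two-layer tanh networks on almost every dataset, for every $\ell_q$ potential.

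## 1 Introduction

An overparameterized model has a continuum of global minima, and the training algorithm selects one of them. For SMD on a linear model, the selected minimum is the Bregman projection of the initialization [2, 3]. Azizan, Lale and Hassibi [1] give an approximate version of this statement for nonlinear models, and study experimentally how the final point varies with the initialization and the mirror.

Their result is deterministic and allows any order that keeps revisiting the data. The final point therefore has a third input, the order, and their theorem is really an outer bound on a whole set of final points. This suggests the question

<p align="center"><i>Which global minima can be reached by changing nothing but the shuffles?</i></p>

One might expect a very thin set. Each epoch offers finitely many choices, all of which use each example once, and their influence decays geometrically with the residuals. This is how Cantor sets are usually built.

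We show instead that, for small fixed step sizes, ***shuffling alone reaches, exactly, every point of an open set of global minima.*** Under our rank condition this holds for any number of parameters, even with two examples, when the only freedom is one bit per epoch. We also determine the shape of this set. If the initialization is at Bregman divergence $\epsilon$ from the global minima, then ***the reachable set is, up to constants, a sub-Riemannian ball of radius $\sqrt\epsilon$.*** At regular points it resembles a box with sides of order $\epsilon,\epsilon^{3/2},\epsilon^2,\dots$

Section 2 fixes notation and recalls the linear case. Section 3 states the results and outlines the method. Section 4 discusses earlier work, and Section 5 treats two-layer networks. The proofs are in the supplementary material.

## 2 Background and Warm-Up

### 2.1 Preliminaries

We have examples $(x_i,y_i)$, $i=1,\dots,n$, and a model $f(x,w)$ with $w\in\mathbb R^p$, where $p>n\ge2$. The residuals are $r_i(w)=f(x_i,w)-y_i$, the losses are $L_i=\ell(r_i)$, and the interpolating set is $\mathcal W=\{w: r(w)=0\}$.

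### 2.2 Stochastic Mirror Descent

For a strictly convex potential $\psi$ with Bregman divergence $D_\psi$, a step of size $\eta$ on example $i$ is the map $T_i$ defined by
$$\nabla\psi(T_iw)=\nabla\psi(w)-\eta\nabla L_i(w).$$
An *epoch* applies $T_1,\dots,T_n$ once each, in some order. A *schedule* is an infinite sequence of epochs. Our object of study is
$$\mathcal S(w_0)=\{\text{limits of SMD from } w_0,\text{ over all schedules}\}.$$

Define the vector fields $X_i=(\nabla^2\psi)^{-1}\nabla r_i$ and the kernel $K_{ij}=\nabla r_i^TX_j$. Then
$$T_iw=w-\eta\,\ell'(r_i)X_i(w)+O(\eta^2r_i^2).\tag{1}$$

### 2.3 Overparameterized Linear Models

For a linear model and a small step size, $\mathcal S(w_0)$ is the single point $\arg\min_{w\in\mathcal W}D_\psi(w,w_0)$ [2, 3]. In the coordinates $\nabla\psi(w)$ the fields $X_i$ are constant, so every schedule stays in one $n$-dimensional affine space, which meets $\mathcal W$ once. For a nonlinear model, the Lie brackets of the $X_i$ can point in new directions.

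## 3 Theoretical Results

We work near a point $\bar w\in\mathcal W$ and write $\bar K=K(\bar w)$.

**Assumption 1.** The functions $\psi$ and $r_i$ are real analytic near $\bar w$, and $\nabla^2\psi(\bar w)\succ0$. The loss is analytic near $0$, with $\ell(0)=\ell'(0)=0$ and $\ell''(0)=1$. The matrix $\bar K$ is positive definite and irreducible, meaning that the graph of its nonzero entries is connected.

Near $\bar w$, the set $\mathcal W$ is then a manifold of dimension $p-n$, and
$$\epsilon:=\min_{w\in\mathcal W}D_\psi(w,w_0)\asymp|r(w_0)|^2 .$$
Throughout, $0<\eta\le1/\max_i\bar K_{ii}$.

**Assumption 2.** For some $s$, the $X_i$ and their iterated brackets of length at most $s$ span $\mathbb R^p$ at $\bar w$.

We do not use the one-point convexity assumption of [1].

### 3.1 The Set of Reachable Minima

Training forever on example $i$ alone defines a map $P_i=\lim_kT_i^k$, whose fibers are curves. Let $Y_i$ be the vector field tangent to these curves with $\nabla r_i^TY_i=K_{ii}$. It depends on $\eta$, and Lemma 5 shows that it is well defined near $\bar w$.

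A path is *horizontal* if $\dot w=\sum_iu_i(t)Y_i(w)$, and its length is $\int|u|\,dt$. Let $B(a,R)$ be the set of points joined to $a$ by a horizontal path of length less than $R$, and put $B_{\mathcal W}(a,R)=B(a,R)\cap\mathcal W$. Let $\Delta_k(w)$ be the span at $w$ of the brackets of the $Y_i$ of lengths $1,\dots,k$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\eta_0>0$ and a neighborhood $U$ of $\bar w$ with the following property. For each $\eta<\eta_0$ there are $c,C>0$ such that, for all $w_0\in U\setminus\mathcal W$:*

1. *Every schedule converges to a point of $\mathcal W$. The set $\mathcal S(w_0)$ is compact and is the closure of its interior in $\mathcal W$.*
2. *For some $a\in\mathcal W$,*
$$B_{\mathcal W}(a,c\sqrt\epsilon)\subset\mathcal S(w_0)\subset B_{\mathcal W}(a,C\sqrt\epsilon).$$
3. *If the permutations are independent and uniform, then almost surely the limit is an interior point of $\mathcal S(w_0)$ and is also the limit of uncountably many other schedules.*

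In particular, any analytic equation satisfied by all the limits holds identically on an open part of $\mathcal W$. This is true even if the equation depends on the data, the mirror, $\eta$ and $w_0$.

**Corollary 2.** *In the setting of Theorem 1, for fixed $\eta$ and small $\epsilon$,*
$$\operatorname{vol}_{p-n}\mathcal S(w_0)\asymp\sum_I|\det Y_I(w_0)|\;\epsilon^{(|I|-n)/2}.$$
*Here $Y_I$ runs over $p$-tuples of brackets of lengths at most $s$, and $|I|$ is their total length. If the numbers $n_k=\dim\Delta_k-\dim\Delta_{k-1}$ are constant near $\bar w$, then for $w_0$ near $\bar w$ the volume is $\asymp\epsilon^{\frac12\sum_{k\ge2}kn_k}$.*

### 3.2 The Role of the Step Size

Let $A_i=I-\eta e_ie_i^T\bar K$ and $|\xi|_{\bar K}^2=\xi^T\bar K\xi$. Let $\rho_\eta$ be the largest operator norm, with respect to $|\cdot|_{\bar K}$, of a product of $A_1,\dots,A_n$ in some order. We will see that $\rho_\eta\le1-c(\bar K)\eta$.

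**Theorem 3.** *Under Assumption 1, let $\rho_\eta<\rho<1$. For $w_0$ close enough to $\bar w$, the Hausdorff dimension satisfies*
$$\dim_H\mathcal S(w_0)\le\frac{\log n!}{2\log(1/\rho)}.$$

For a given kernel, the threshold in Theorem 1 must therefore be $O(1/(p-n))$. The dependence on $p$ disappears if we only want to control some functions of the weights, such as the predictions on $m$ test inputs.

**Theorem 4.** *Under Assumption 1, let $s\ge2$. There is a threshold $\eta_0(\bar K,s)>0$, depending on nothing else, such that the following holds for $\eta<\eta_0(\bar K,s)$. Let $\varphi:\mathbb R^p\to\mathbb R^m$ be smooth, and suppose that the derivative of $(r,\varphi)$ at $\bar w$ maps $\Delta_s(\bar w)$ onto $\mathbb R^{n+m}$. Then there is $c>0$ such that $\varphi(\mathcal S(w_0))$ contains a Euclidean ball of radius $c\,\epsilon^{s/2}$ for all $w_0\notin\mathcal W$ close enough to $\bar w$. In particular,*
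$$\dim_H\mathcal S(w_0)\ge\dim\Delta_s(\bar w)-n.$$

For $s=2$, the hypothesis allows $m$ to be as large as $\binom n2$. The radius is then of optimal order, since $\mathcal S(w_0)$ has diameter $O(\epsilon)$.

### 3.3 Proof Technique: Exact Curves and a Universal Model

Some directions of the reachable set are thinner than the error made by replacing a step with a gradient flow. We therefore begin with an exact description of a step.

**Lemma 5.** *Under Assumption 1, the fields $Y_i$ are analytic on a neighborhood of $\bar w$ independent of $\eta$. They equal $X_i$ on $\{r_i=0\}$, and converge to $X_i$ with all derivatives as $\eta\to0$. Moreover,*
$$T_iw=\exp(\tau Y_i)\,w\qquad\text{for some }\tau=-\eta r_i(w)+O(\eta r_i(w)^2).$$

Every run of SMD thus lies on a horizontal path. After rescaling near $\mathcal W$, the iterated integrals of this path follow a model that depends only on the kernel, $s$ and $\eta$. The epochs of the model belong to a finite-dimensional Lie group.

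We construct blocks of epochs whose differences point in every direction of the derived group, and are so small that their interactions are negligible. A feedback rule choosing among these blocks keeps the run in a fixed neighborhood of a reference trajectory, with a margin. The margin absorbs the difference between the model and SMD at every scale.

## 4 Related Work

The closest result on SMD is [1], which places every limit within divergence $o(\epsilon)$ of the Bregman projection. Oymak and Soltanolkotabi [4] bound the distance traveled by SGD. Both give outer bounds on the set of limits.

The leading effect of exchanging two updates is known to be a Lie bracket. It has been used in backward error analysis [5, 6] and to choose training orders [7]. Shumailov et al. [8] demonstrate attacks that only reorder the data.

Lie algebras of gradient fields also govern conservation laws [9]. The closest work in that direction is by Yi and You [10]. For linear networks, they obtain open sets of finite-time endpoints when the examples themselves are continuous controls. They also characterize the statistics that are insensitive to adjacent exchanges along vanishing step sizes. Here the data and the step size are fixed, so there is no continuous control to which a rank argument could be applied.

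Exact steering by permutations appears in Rajput, Lee and Papailiopoulos [11], who use an interval-covering argument to reach the minimizer of a one-dimensional strongly convex sum. Theorem 1 gives exact steering to an open set of targets in any dimension. Camuto et al. [12] treat SGD as an iterated function system and bound the dimension of its invariant measures. Theorem 3 uses the standard counting argument for such systems.

For a single contracting $d\times d$ matrix $M$ and a cyclic vector $u$, Hare and Sidorov [13] prove that $\{\sum_k\pm M^ku\}$ has interior when $|\det M|\ge2^{-1/d}$. Our maps are nonlinear, do not commute, and fix $\mathcal W$ pointwise.

Several of our tools are borrowed. The use of an annihilating polynomial with small coefficients in Lemma 9 comes from work on simultaneous expansions [14, 15]. Robust covering is the mechanism behind blenders [16], and the words $uxv$, $vxu$ in Lemma 8 are Mal'cev's [17]. We use Chen's iterated integrals [18] and a free nilpotent model in the spirit of Rothschild and Stein [19]. The curves in Lemma 5 are strong stable manifolds [20].

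## 5 Two-Layer Networks

The assumptions hold for a standard architecture with all the potentials used in the experiments of [1].

**Proposition 6.** *Let $f(x,w)=\sum_{j=1}^ma_j\tanh(u_j^Tx)$, with $x\in\mathbb R^d$, both layers trained, and $2\le d<n\le m$. Take the square loss and $\psi(w)=\frac1q\|w\|_q^q$ with $q>1$. For almost every dataset, $\mathcal W$ is nonempty and Assumptions 1 and 2 hold at almost every point of $\mathcal W$.*

Our results are local, and they require a loss that attains its minimum, which excludes cross-entropy. We do not determine the sharp step size threshold, or whether the limit of random reshuffling has a density.

---

# Supplementary Material

## A Proofs of the Theoretical Results

### A.1 The Exact Curves

*Proof of Lemma 5.* Extend all functions holomorphically to a small complex ball around $\bar w$. The constants in this proof do not depend on $\eta$. By (1),
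$$r_i(T_iw)=\big(1-\eta K_{ii}(w)+O(\eta|r_i|)\big)\,r_i(w).\tag{2}$$
Thus $|r_i\circ T_i|\le(1-\eta\bar K_{ii}/2)|r_i|$, while $|T_iw-w|=O(\eta|r_i|)$. On a smaller ball, $T_i^k$ therefore converges uniformly to a holomorphic map $P_i$ with
$$P_i\circ T_i=P_i,\qquad r_i\circ P_i=0,\qquad|P_iw-w|=O(|r_i|).$$

At $\bar w$ we have $DP_i=\lim_k(I-\eta X_i\nabla r_i^T)^k=I-X_i\nabla r_i^T/\bar K_{ii}$. So the map $(P_i,r_i)$, with values in $\{r_i=0\}\times\mathbb C$, has an invertible derivative at $\bar w$ that does not depend on $\eta$. By Cauchy's estimates, it is a chart on a neighborhood independent of $\eta$, with uniform bounds.

In this chart $Y_i=K_{ii}\,\partial/\partial r_i$, and $T_i$ changes only the coordinate $r_i$. Hence (2) gives the formula for $\tau$.

Expanding $P_i(T_iw)=P_i(w)$ by (1) gives $DP_i\,X_i=O(\eta|r_i|)$. Since $\nabla r_i^T(X_i-Y_i)=0$, it follows that $X_i-Y_i=O(\eta|r_i|)$. Cauchy's estimates give the convergence of derivatives. ∎

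### A.2 Convergence and the Outer Ball

Put $\xi=\bar K^{-1}r(w)$. By (1), a step on example $i$ sends $\xi$ to
$$A_i\xi+O(\eta\,|w-\bar w|\,|\xi|).\tag{3}$$
Also $|A_i\xi|_{\bar K}^2=|\xi|_{\bar K}^2-\eta(2-\eta\bar K_{ii})(\bar K\xi)_i^2$. A product of all the $A_i$ can thus preserve the norm of $\xi$ only if $\bar K\xi=0$, so $\rho_\eta<1$. Each such product is $I-\eta\bar K+O(\eta^2)$, and continuity in $\eta$ now gives $\rho_\eta\le1-c\eta$.

On a small neighborhood independent of $\eta$, an epoch of SMD therefore contracts $|\xi|_{\bar K}$ by the factor $1-c\eta/2$, and it moves $w$ by $O(\eta|\xi|)$. Runs started in a smaller neighborhood never leave the first one. They converge to $\mathcal W$ uniformly over schedules. The limit is then a continuous function on the compact product space of schedules, so $\mathcal S(w)$ is compact.

By Lemma 5, a run from $w$ lies on a horizontal path of length $\sum|\tau|=O(|r(w)|)$. Hence, for $w\notin\mathcal W$ and every $a\in\mathcal S(w)$,
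$$\mathcal S(w)\subset B_{\mathcal W}(a,C|r(w)|),\qquad\operatorname{diam}\mathcal S(w)\le C|r(w)|^2.\tag{4}$$
To see the second bound, note that a horizontal path of length $R$ from $a$ has displacement $\sum_i\zeta_iX_i(a)+O(R^2)$, where $\zeta=\int u$. If it ends on $\mathcal W$, then $K(a)\zeta=O(R^2)$, so the displacement is $O(R^2)$.

*Proof of Theorem 3.* By (3), close enough to $\bar w$ every epoch contracts $|\xi|_{\bar K}$ by $\rho$. Splitting according to the first $k$ epochs and applying (4), we cover $\mathcal S(w_0)$ by $(n!)^k$ sets of diameter $O(\rho^{2k})$. ∎

We record one more fact. Since $\bar K$ is invertible, the map
$$\mathcal W\times\mathbb R^n\ni(a,\zeta)\mapsto\exp\Big(\sum_i\zeta_iY_i\Big)a\tag{5}$$
is a local diffeomorphism at $(\bar w,0)$, uniformly in $\eta$. In particular, each $w$ near $\bar w$ is joined to $\mathcal W$ by a horizontal path of length $O(|r(w)|)$.

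### A.3 The Universal Model

In this subsection and the next, $K$ is any irreducible positive definite matrix and $s\ge2$.

Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$ be the free nilpotent Lie algebra of step $s$ on $e_1,\dots,e_n$. Let $G$ be its group, realized in the truncated tensor algebra. The dilation $\delta_\lambda$ multiplies $\mathfrak g_k$ by $\lambda^k$.

Write each $g\in G$ uniquely as $h\exp\xi$, abbreviated $(h,\xi)$, with $\log h\in\mathfrak g_2\oplus\dots\oplus\mathfrak g_s$ and $\xi\in\mathfrak g_1=\mathbb R^n$. The model of $T_i$ is
$$t_i(g)=g\exp\big(-\eta(K\xi)_i\,e_i\big).$$

Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ on $\mathbb R^n$, and put $\mathfrak n=\bigoplus_{k=2}^s\mathcal P_k\otimes\mathfrak g_k$. By the Baker–Campbell–Hausdorff (BCH) formula, the maps
$$(h,\xi)\mapsto(h\exp\phi(\xi),\,A\xi),\qquad A\in GL_n,\ \phi\in\mathfrak n,$$
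form a Lie group $H$. They commute with dilations. The Lie algebra of $H$ is $\mathfrak h=\mathfrak{gl}_n\ltimes\mathfrak n$, where $\mathfrak{gl}_n$ acts on the factors $\mathcal P_k$ only. In particular, $\operatorname{ad}I=-k$ on $\mathcal P_k\otimes\mathfrak g_k$.

The normal subgroup $H'=\{\det A=1\}$ has Lie algebra $\mathfrak h'=\mathfrak{sl}_n\ltimes\mathfrak n$. It acts transitively on $G_*=\{\xi\ne0\}$.

For small $\eta$, the map $t_i$ belongs to $H$ and is analytic in $(\eta,K)$. We have $t_i=\exp(\eta V_i+O(\eta^2))$, where $V_i\in\mathfrak h$ acts on $G$ as $-(K\xi)_i$ times the left-invariant field $e_i$. Put $V=\sum_iV_i$ and $Z_{ij}=[V_i,V_j]$.

**Lemma 7.** *The elements $V$ and $Z_{ij}$ generate $\mathfrak h$.*

*Proof.* Let $\mathfrak l$ be the algebra they generate.

*Step 1: $\mathfrak l$ projects onto $\mathfrak{gl}_n$.* The projection of $V_i$ is $-e_ie_i^TK$. After conjugation by $K^{1/2}$, the projections of $V$ and $Z_{ij}$ are $-K$ and $K_{ij}\,k_i\wedge k_j$. Here $k_i=K^{1/2}e_i$ and $x\wedge y=xy^T-yx^T$.

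Suppose an algebra contains $\mathfrak{so}(F)$, where $\dim F\ge2$, and contains $x\wedge y$ with $0\ne x\in F$ and $y\notin F$. Then it contains $x\wedge y^\perp$, where $y^\perp$ is the component of $y$ orthogonal to $F$. Bracketing with $\mathfrak{so}(F)$ gives all of $\mathfrak{so}(F+\mathbb Ry)$. Induction along a spanning tree of the graph of $K$ yields $\mathfrak{so}_n$.

The traceless symmetric matrices form an irreducible $\mathfrak{so}_n$-module, and $K$ is not scalar, so we obtain $\mathfrak{sl}_n$. Since $\operatorname{tr}K\ne0$, we obtain $\mathfrak{gl}_n$.

*Step 2: each $V_j$ lies in $\mathfrak l$.* On $\mathfrak n$, the operator $\operatorname{ad}V$ is block triangular. Its eigenvalues are nonempty sums of eigenvalues of $K$, so it is invertible. It is therefore invertible on $\mathfrak h/\mathfrak l\cong\mathfrak n/(\mathfrak n\cap\mathfrak l)$. Since $[V,V_j]=\sum_iZ_{ij}\in\mathfrak l$, we get $V_j\in\mathfrak l$.

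At a point where all $(K\xi)_i\ne0$, the $V_i$ are nonvanishing multiples of the bracket-generating fields $e_i$. Hence $\mathfrak l$ spans the tangent space of $G$ there.

*Step 3: $\mathfrak l=\mathfrak h$.* By Step 1, $\mathfrak l$ contains $I+\phi$ for some $\phi\in\mathfrak n$. Conjugating by elements of $\exp\mathfrak n$ removes $\phi$ one degree at a time, so we may assume $I\in\mathfrak l$. Then $\mathfrak l$ splits into eigenspaces of $\operatorname{ad}I$. Since each $\mathcal P_k$ is absolutely irreducible,
$$\mathfrak l=\mathfrak{gl}_n\oplus\bigoplus_k\mathcal P_k\otimes U_k$$
for some subspaces $U_k\subset\mathfrak g_k$. This algebra spans at most $n+\sum_k\dim U_k$ dimensions at any point of $G$. By Step 2, $U_k=\mathfrak g_k$ for all $k$. ∎

### A.4 Steering the Model by Shuffles

A *word* $u$ is a finite sequence of epochs, and $|u|$ is their number. We also write $u$ for the corresponding element $\exp(|u|\eta V+O(\eta^2))$ of $H$. If $|u|=|v|$, then $uv^{-1}\in H'$, because all epochs have the same determinant.

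Call $(u,v)$ a *pair of order $k$ with symbol $Z$* if $|u|=|v|$ and, for every $K$,
$$\log(uv^{-1})=\eta^kZ+O(\eta^{k+1}).$$
The symbol $Z=Z(K)\in\mathfrak h'$ may vanish. By analyticity, it is continuous in $K$ and the remainder is locally uniform in $K$. Let $N=\dim\mathfrak h'$.

**Lemma 8.** *Let $k=2N+1$. There are pairs $(u_j,v_j)$, $1\le j\le N$, of orders $k_j\in[k,2k-1]$, whose symbols $Z_j$ form a basis of $\mathfrak h'$. There is also a pair $(u_0,v_0)$ of distinct words of order $2k$.*

*Proof.* Let $\mathfrak s_l$ be the span of the symbols of pairs of order $l$. Take two epochs $\pi=t_it_j\cdots$ and $\pi'=t_jt_i\cdots$ with the same remaining factors. They form a pair of order 2 with symbol $Z_{ij}$. We claim that, for $l\ge2$,
$$[V,\mathfrak s_l]\subset\mathfrak s_{l+1},\qquad[Z_{ij},\mathfrak s_l]\subset\mathfrak s_{l+2}.\tag{6}$$

Let $(u,v)$ have order $l$ and symbol $Z$, and put $\gamma=\log(uv^{-1})$. For any word $x$,
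$$(uxv)(vxu)^{-1}=e^{\gamma}(vx)e^{-\gamma}(vx)^{-1}.$$
By BCH, the logarithm of this element is $\gamma_x=(1-\operatorname{Ad}_{vx})\gamma+O(\eta^{2l+1})$. Thus $(uxv,vxu)$ has order $l+1$ and symbol $-|vx|[V,Z]$. This proves the first inclusion.

For the second, $2l+1\ge l+3$ gives
$$\gamma_\pi-\gamma_{\pi'}=-\eta^{l+2}[Z_{ij},Z]+O(\eta^{l+3}).$$
Consider the words $(u\pi v)(v\pi'u)$ and $(v\pi u)(u\pi'v)$. The logarithm of their quotient is
$$\gamma_\pi-\operatorname{Ad}_{v\pi u}\gamma_{\pi'}+O(\eta^{2l+2}).$$
They therefore form a pair of order $l+2$, whose symbol is $-[Z_{ij},Z]$ plus a multiple of $[V,[V,Z]]\in\mathfrak s_{l+2}$. This proves (6).

By Lemma 7, some $Z_{ij}$ has a projection to $\mathfrak{gl}_n$ that does not commute with $K$. Since $\operatorname{ad}K$ is diagonalizable, the element $Z_*=(\operatorname{ad}V)^{k-2}Z_{ij}\in\mathfrak s_k$ has a nonzero component in $\mathfrak{sl}_n$.

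The ideal of $\mathfrak h$ generated by $Z_*$ is invariant under $\operatorname{ad}I$, so it contains this component. It then contains the simple algebra $\mathfrak{sl}_n$, and also $[\mathfrak{sl}_n,\mathfrak n]=\mathfrak n$. Hence it equals $\mathfrak h'$.

Now apply the operators $\operatorname{ad}V$ and $\operatorname{ad}Z_{ij}$ repeatedly to $Z_*$. By Lemma 7, the accumulated span grows strictly until it is this ideal, which takes at most $N$ rounds. By (6), $\mathfrak h'=\mathfrak s_k+\dots+\mathfrak s_{k+2N}$, and we select a basis of symbols.

Finally, iterating $(u,v)\mapsto(uv,vu)$ from $(\pi,\pi')$ produces $(u_0,v_0)$. ∎

**Lemma 9.** *There are $\eta_0(K,s)>0$, which can be chosen locally uniformly in $K$, and a finite set $\mathcal F$ of words of equal length with the following property. For each $\eta<\eta_0(K,s)$ there exist $b\in H$, whose linear part $A$ satisfies $\|A\|<1$, and compact sets $\Theta_0,\Theta\subset H'$ with $1\in\Theta_0\subset\operatorname{int}\Theta$, such that*
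$$\text{for every }\theta\in\Theta,\text{ at least two words }u\in\mathcal F\text{ satisfy }u\theta b^{-1}\in\Theta_0.$$

*Proof. Step 1: reduction to a linear problem.* For $\omega\in\{\pm1\}^{N+1}$, let $u_\omega=x_0x_1\cdots x_N$, where $x_j=u_j$ if $\omega_j=1$ and $x_j=v_j$ otherwise. These words form $\mathcal F$. Put
$$v=v_0\cdots v_N,\qquad\gamma_j=\tfrac12\operatorname{Ad}_{v_0\cdots v_{j-1}}\log(u_jv_j^{-1}),\qquad b=\exp\Big(\sum_{j\ge1}\gamma_j\Big)v.$$
Then $u_\omega v^{-1}=\prod_{j=0}^N\exp((1+\omega_j)\gamma_j)$. We have $\gamma_0=O(\eta^{2k})$ and $\gamma_j=\frac12\eta^{k_j}(Z_j+O(\eta))$ for $j\ge1$.

The linear part $A=I-|v|\eta K+O(\eta^2)$ is a contraction for small $\eta$. Let $M=\operatorname{Ad}_b|_{\mathfrak h'}=I+O(\eta)$. For $x\in\mathfrak h'$ of size $O(\eta^k)$, BCH gives
$$\log(u_\omega e^xb^{-1})=Mx+\sum_{j\ge1}\omega_j\gamma_j+O(\eta^{2k}).\tag{7}$$

*Step 2: an annihilating polynomial.* Let $b_0,\dots,b_{N-1}$ be the Lagrange weights that recover the value at $0$ of a polynomial of degree less than $N$ from its values at $1,L,\dots,L^{N-1}$. Explicitly,
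$$b_j=\prod_{l\ne j}\frac{L^l}{L^l-L^j}.$$
As $L\to\infty$, we have $b_0\to1$ and the other weights tend to $0$. Fix an integer $L$ with $\sum_j|b_j|<5/4$.

By the choice of weights, $1-\sum_jb_jz^{L^j}$ vanishes to order at least $N$ at $z=1$. Write it as $(1-z)^NR(z)$, where $R(0)=1$. For small $\eta$, the polynomial $\det(I-zM)R(z)$ has nearby coefficients. Write it as $1-\sum_{l=1}^Jc_lz^l$, with $J$ independent of $\eta$. By the Cayley–Hamilton theorem,
$$I=\sum_{l=1}^Jc_lM^{-l},\qquad\sum_l|c_l|\le\tfrac32.\tag{8}$$

*Step 3: feedback.* Define compact subsets of $\mathfrak h'$ by
$$Q_\beta=\Big\{\sum_{j=1}^N\sum_{l=1}^J\alpha_{jl}M^{-l}\gamma_j\ :\ |\alpha_{j1}|\le\beta,\ \ |\alpha_{jl}|\le\sum_{l'\ge l}|c_{l'}|\ \text{ for }l\ge2\Big\}.$$
The elements of $Q_2$ have size $O(\eta^k)$. Given $x\in Q_2$, choose $\omega_1,\dots,\omega_N$ so that $|\alpha_{j1}+\omega_j|\le1$. By (8), the vector $Mx+\sum_{j\ge1}\omega_j\gamma_j$ has a representation with coefficients
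$$\alpha'_{jl}=\alpha_{j,l+1}+c_l(\alpha_{j1}+\omega_j),\qquad\alpha_{j,J+1}=0.$$
It therefore lies in $Q_{3/2}$.

The vectors $M^{-1}\gamma_j=\frac12\eta^{k_j}(Z_j+O(\eta))$ form a basis of $\mathfrak h'$, so $Q_{7/4}\subset\operatorname{int}Q_2$. Since $k_j<2k$, the remainder in (7) has coordinates $O(\eta)$ in this basis. For small $\eta$, the left side of (7) thus lies in $Q_{7/4}$, for both values of $\omega_0$.

Take $\Theta=\exp Q_2$ and $\Theta_0=\exp Q_{7/4}$. The same words and estimates work for all nearby $K$. ∎

We next construct the reference trajectories. Write $b(h,\xi)=(h\exp\phi(\xi),A\xi)$. The product $\Pi(\zeta)=\exp\phi(\zeta)\,\exp\phi(A\zeta)\cdots$ converges locally uniformly. The continuous map $\sigma(\zeta)=(\Pi(\zeta)^{-1},\zeta)$ satisfies
$$b\,\sigma(\zeta)=\sigma(A\zeta),\qquad\sigma(\lambda\zeta)=\delta_\lambda\sigma(\zeta)\quad(\lambda>0).$$

Since $H'$ is transitive on $G_*$, the map $(\theta,y)\mapsto(\theta y,y)$ is open on $H'\times G_*$. Compactness now gives a margin $\mu>0$ such that
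$$\theta_0\in\Theta_0,\quad y\in\sigma(S^{n-1}\cup AS^{n-1}),\quad|g-\theta_0y|<\mu\quad\Longrightarrow\quad g\in\Theta y.\tag{9}$$
Here and below, differences in $G$ are taken in exponential coordinates.

### A.5 From the Model to SMD

Fix $a_*\in\mathcal W$ near $\bar w$, put $K=K(a_*)$, and fix $\eta<\eta_0(K,s)$. In this subsection, $o(1)$ refers to $a\to a_*$ in $\mathcal W$ and $\lambda\to0$, uniformly for $g$ in compact subsets of $G$.

The *signature* of a horizontal path is the element $g\in G$ with tensor coordinates
$$g_{i_1\dots i_l}=\int_{t_1<\dots<t_l}u_{i_1}(t_1)\cdots u_{i_l}(t_l)\,dt_1\cdots dt_l,\qquad l\le s.$$
Concatenation multiplies signatures, and reversal inverts them [18]. By Chow's theorem in $G$ and scaling, $\delta_\lambda g$ is the signature of a path of length $O(\lambda)$.

Regarding the $Y_i$ as derivations, define
$$E_a(g)=a+\sum_{l=1}^s\sum_{i_1,\dots,i_l}g_{i_1\dots i_l}\,(Y_{i_1}\cdots Y_{i_l}\,\mathrm{id})(a).$$
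By iterating the fundamental theorem of calculus, a path from $a$ of length $O(\lambda)$ and signature $\delta_\lambda g$ ends at $E_a(\delta_\lambda g)+O(\lambda^{s+1})$.

At $w=E_a(\delta_\lambda g)$, where $g=(h,\xi)$, the residual is $\lambda(K\xi+o(1))$. By Lemma 5, $T_i$ then flows along $Y_i$ for time $\lambda(-\eta(K\xi)_i+o(1))$. Appending this segment to a path with signature $\delta_\lambda g$ gives
$$T_iE_a(\delta_\lambda g)=E_a\big(\delta_\lambda(t_ig+o(1))\big)+O(\lambda^{s+1}).\tag{10}$$

The derivative of $E_a$ at $1$ has image $\Delta_s(a)$. Suppose that $\Delta_s(a_*)=\mathbb R^p$. Then $E_a$ is a submersion near $1$, uniformly in $a$. Since $\delta_{1/\lambda}$ expands by at most $\lambda^{-s}$, for $\kappa\le1$ and small $\lambda$ we obtain
$$|w-E_a(\delta_\lambda g)|\le\kappa\lambda^s\quad\Longrightarrow\quad w=E_a(\delta_\lambda g')\ \text{ for some }g'=g+O(\kappa).\tag{11}$$

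**Lemma 10.** *Suppose $\Delta_s(a_*)=\mathbb R^p$. There are a neighborhood $O$ of $a_*$ and $c>0$ such that each $w\in O\setminus\mathcal W$ admits a point $a_0\in\mathcal W$ with the following property: every point of $B_{\mathcal W}(a_0,c|r(w)|)$ is the limit of uncountably many schedules from $w$.*

*Proof.* For $\zeta\ne0$, write $\lambda=|\zeta|$ and $\hat\zeta=\zeta/\lambda$. Say that $(w,\zeta)$ is *aimed at $a$* if $w=E_a(\theta\sigma(\zeta))$ for some $\theta\in\Theta$.

*Step 1: staying aimed.* Suppose this holds, with $a$ close to $a_*$ and $\lambda$ small. Take either of the two words $u$ that Lemma 9 provides for $\theta$, and run SMD along it. Applying (10) and (11) at each of its finitely many steps, we arrive at $w'=E_a(\delta_\lambda g')$, where
$$g'=u\theta\sigma(\hat\zeta)+o(1)=(u\theta b^{-1})\,\sigma(A\hat\zeta)+o(1).$$
By (9), $(w',A\zeta)$ is aimed at $a$.

Since $|A\zeta|<\lambda$, this can be repeated indefinitely, with two choices each time. After $j$ words the iterate lies in $E_a(\Theta\sigma(A^j\zeta))$. All the resulting schedules therefore converge to $a$.

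*Step 2: taking aim.* Given $w$ near $a_*$, put $\zeta=K^{-1}r(w)$. Follow from $w$ a horizontal path of length $O(\lambda)$ and signature $\sigma(\zeta)^{-1}$. Its control has integral $-\zeta$, so the residual at its end is $r(w)-K\zeta+o(\lambda)=o(\lambda)$ as $w\to a_*$. By (5), a further path of length $o(\lambda)$ reaches a point $a_0\in\mathcal W$.

The reversed path, from $a_0$ to $w$, has signature $\delta_\lambda(\sigma(\hat\zeta)+o(1))$. Thus
$$w=E_{a_0}\big(\delta_\lambda(\sigma(\hat\zeta)+o(1))\big)+O(\lambda^{s+1}).\tag{12}$$
For $a\in B_{\mathcal W}(a_0,c\lambda)$, prepend a path of length less than $c\lambda$ from $a$ to $a_0$. This changes the rescaled signature by $O(c)$. By (11),
$$w=E_a(\delta_\lambda g)\quad\text{with}\quad g=\sigma(\hat\zeta)+O(c)+o(1).$$
If $c$ and $O$ are small, then (9) with $\theta_0=1$ shows that $(w,\zeta)$ is aimed at $a$. Since $\lambda\asymp|r(w)|$, Step 1 finishes the proof. ∎

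### A.6 Proofs of the Main Results

*Proof of Theorem 1.* By Lemmas 5 and 9 and Assumption 2, there are a compact neighborhood $\Omega$ of $\bar w$ and $\eta_0>0$ such that Lemma 10 applies at every $a_*\in\mathcal W\cap\Omega$, for every $\eta<\eta_0$. By Section A.2, we can choose $U$ so that all runs from $U$ stay in $\Omega$ and converge. By (3), after decreasing $\eta_0$, no step reduces $|\xi|_{\bar K}$ by more than half.

Fix $\eta$. Let $U'$ be the set of points reachable from $U\setminus\mathcal W$ in finitely many epochs, possibly none. It is disjoint from $\mathcal W$.

Finitely many neighborhoods from Lemma 10 cover $\mathcal W\cap\Omega$. Their union contains every point of $\Omega$ whose residual is small enough. From any $w\in U'$, a fixed number of epochs leads into this union, while reducing $|r|$ by at most a fixed factor. Lemma 10 and (4) now give a point $a$ with
$$B_{\mathcal W}(a,c|r(w)|)\subset\mathcal S(w)\subset B_{\mathcal W}(a,C|r(w)|),\tag{13}$$
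where the constants do not depend on $w\in U'$. Every point of the inner ball is reached by uncountably many schedules. This proves part 2.

The inner ball is open in $\mathcal W$ by Chow's theorem. Take any schedule, with limit $w_\infty$, and let $w_j$ be its iterate after $j$ epochs. The sets $\mathcal S(w_j)\subset\mathcal S(w_0)$ contain $w_\infty$, have nonempty interior, and have diameters tending to zero. Together with Section A.2, this proves part 1.

For part 3, start at $w\in U'$ and follow a schedule converging to the center $a$ in (13). By (4) and the contraction of the residuals, after a fixed number $j_0$ of epochs we reach a point $w'$ with $\mathcal S(w')\subset B_{\mathcal W}(a,c|r(w)|)$. Conditionally on the past, each block of $j_0$ random epochs makes these choices with probability at least $(n!)^{-j_0}$. Almost surely some block does so, and the limit then lies in one of the inner balls. ∎

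*Proof of Corollary 2.* We use the theorem of Nagel, Stein and Wainger [21]: if the brackets of length at most $s$ span, then
$$\operatorname{vol}_pB(a,R)\asymp\sum_I|\det Y_I(a)|\,R^{|I|}$$
for small $R$, locally uniformly in $a$. In particular, these volumes are doubling.

The image of $B_{\mathcal W}(a,R)\times\{|\zeta|<R\}$ under (5) contains $B(a,cR)$ and is contained in $B(a,2R)$. Hence
$$\operatorname{vol}_{p-n}B_{\mathcal W}(a,R)\asymp R^{-n}\operatorname{vol}_pB(a,R).$$
Now apply Theorem 1. Since $a\in B(w_0,C\sqrt\epsilon)$, doubling lets us replace the center $a$ by $w_0$. If the $n_k$ are constant, the smallest total length of a basis of brackets is $n+\sum_{k\ge2}kn_k$, which gives the last assertion. ∎

*Proof of Theorem 4.* Take $a_*=\bar w$ and the threshold of Lemma 9. The only use of $\Delta_s=\mathbb R^p$ in Section A.5 was to obtain (11), which we now replace.

Let $\mathcal W_z=\{a\in\mathcal W:\varphi(a)=z\}$. These are level sets of the submersion $(r,\varphi)$, and by hypothesis they are transverse to $\Delta_s$ near $\bar w$. So $(a,g)\mapsto E_a(g)$ is a submersion on $\mathcal W_z\times G$ near $(\bar w,1)$, uniformly in $z$. Thus (11) remains true if, in its conclusion, $a$ may move by $O(\kappa\lambda^s)$ within $\mathcal W_{\varphi(a)}$.

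In Step 1 of Lemma 10, the target now moves by $O(|A^j\zeta|^{s+1})$ during the $j$th word. These displacements sum to $O(\lambda^{s+1})$. The targets therefore remain near $\bar w$ and converge within $\mathcal W_{\varphi(a)}$, and the iterates have the same limit. Hence, if $(w_0,\zeta)$ is aimed at $a$, then $\varphi(a)\in\varphi(\mathcal S(w_0))$.

Take $a_0$ as in (12), with $w=w_0$, and let $|z-\varphi(a_0)|\le c\lambda^s$. Choose $a_1\in\mathcal W_z$ within $O(c\lambda^s)$ of $a_0$. Replacing $a_0$ by $a_1$ in (12) adds an error $O(c\lambda^s)$. For small $c$, the modified (11) and (9) show that $(w_0,\zeta)$ is aimed at a point of $\mathcal W_z$. Since $\lambda\asymp\sqrt\epsilon$, this gives the claimed ball.

For the dimension bound, choose a linear $\varphi$ for which the derivative of $(r,\varphi)$ is an isomorphism on $\Delta_s(\bar w)$. ∎

## B Proof for Two-Layer Networks

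*Proof of Proposition 6.* Almost every choice of inputs has the following properties:

- the $x_i$ are linearly independent over $\mathbb Q$;
- they affinely span $\mathbb R^d$, and no two are parallel;
- $\nu_{il}=x_i^Tx_l/|x_i|^2$ is not an integer for $i\ne l$.

Fix such inputs and an open orthant of parameter space. With $t_{ij}=\tanh(u_j^Tx_i)$,
$$(q-1)X_i=\sum_j\Big(|a_j|^{2-q}t_{ij}\,\partial_{a_j}+a_j(1-t_{ij}^2)\sum_k|u_{jk}|^{2-q}x_{ik}\,\partial_{u_{jk}}\Big).$$

*Step 1: offsets may be added.* Let $\mathcal R$ be the ring of finite linear combinations of monomials in the $|w_k|$ with real exponents. We claim that the $t_{ij}$ are algebraically independent over $\mathcal R$.

After clearing denominators, a relation would read $\sum_\beta R_\beta(w)e^{\beta(w)}=0$ with nonzero $R_\beta\in\mathcal R$. The linear forms $\beta$ are distinct, by rational independence. Along a generic ray in the orthant one term dominates, which is a contradiction.

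The determinant $\det(t_{ij})_{i,j\le n}$ is a nonzero polynomial in the $t_{ij}$. So is each $K_{il}$, which is positive at $t\equiv1$. Hence Assumption 1 holds at almost every $w$, for the labels that $w$ interpolates. The determinant also shows that every label vector can be interpolated.

Every determinant of $p$ brackets is a polynomial in $\mathcal R[t]$. This polynomial is unchanged if each $t_{ij}$ is replaced by $\tanh(u_j^Tx_i+c_{ij})$, because the differentiation rules are the same. It therefore suffices to find offsets $c_{ij}$ and one point at which the brackets span.

*Step 2: a limiting system.* Let $(\hat a_j,\hat u_j)_j$ be the sign vector of the orthant. Substitute
$$u_j=R\hat u_j+v_j,\qquad a_j=R\hat a_j+\alpha_j/R,\qquad c_{ij}=c_j-R\hat u_j^Tx_i.$$
As $R\to\infty$, the fields $(q-1)R^{q-3}X_i$ converge locally, with all derivatives, to
$$\sum_j\big(t_{ij}\,\partial_{\alpha_j}+\hat a_j(1-t_{ij}^2)\,x_i\cdot\partial_{v_j}\big),\qquad t_{ij}=\tanh(v_j^Tx_i+c_j).$$
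It suffices to show that their brackets of length at least 2 span at the origin. These brackets are unchanged if we add to each field the field $\sum_j\partial_{\alpha_j}$, which commutes with all of them.

Do so, and choose $c_j$ with $2e^{2c_j}=\lambda^j$. As $\lambda\to0$, the component on neuron $j$ is $\lambda^j(F_i+o(1))$, with all derivatives, where
$$F_i=e^{2v_j^Tx_i}p_i,\qquad p_i=\partial_{\alpha_j}+2\hat a_j\,x_i\cdot\partial_{v_j}.$$

*Step 3: one neuron.* Write $\nu=\nu_{il}$. Induction on $k\ge1$ gives
$$(\operatorname{ad}F_i)^kF_l=(4\hat a_j|x_i|^2)^k\,e^{2v_j^T(kx_i+x_l)}\prod_{h=0}^{k-2}(\nu+h)\cdot\big[(\nu+k-1)p_l-k\nu p_i\big].$$
The scalar factor is nonzero, and the direction tends to that of $p_l-\nu_{il}p_i$ as $k\to\infty$. Exchanging $i$ and $l$ gives the direction $p_i-\nu_{li}p_l$. These two are independent because $\nu_{il}\nu_{li}<1$.

The $p_i$ span $\mathbb R^{d+1}$, since the inputs affinely span $\mathbb R^d$. Thus, for every sufficiently large $k$, the brackets of the $F_i$ of length exactly $k$ span the tangent space of the neuron.

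*Step 4: all neurons.* Choose large lengths $k_1>\dots>k_m$. For each $j$, choose $d+1$ brackets of length $k_j$ that span for neuron $j$. Evaluate all these brackets on the full system to form a $p\times p$ matrix. Its block for neuron $j$ and length $k_l$ is $\lambda^{jk_l}$ times a matrix that converges as $\lambda\to0$, and the diagonal limits are invertible.

By the strict rearrangement inequality, the lowest power of $\lambda$ in the determinant comes exactly from the permutations that preserve the blocks. Its limiting coefficient is the product of the diagonal determinants, which is nonzero. The brackets therefore span for small $\lambda$, and hence for the network with offsets when $R$ is large.

By Step 1 and analyticity, both assumptions hold outside a Lebesgue-null set $\mathcal Z\subset\mathbb R^p$. The coarea formula for $w\mapsto(f(x_i,w))_i$ shows that, for almost every label vector, $\mathcal Z\cap\mathcal W$ has zero $(p-n)$-dimensional measure. ∎
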